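# *Barycenters or Hardness*: A dichotomy for approximating the graph homomorphism distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph homomorphism distortion compares attributed graphs by how far a structure-preserving map must move their features. It is NP-hard to compute, so its usefulness depends on when it can be approximated. We settle this for all target graphs whose attributes reflect their shortest-path metric, where an approximation may also stretch edges by a constant. The answer is governed by one number, the integrality gap $\gamma(H)$ of a small linear program. We show that (i) for *every* connected target $H$, this program achieves the factor $\gamma(H)$, while any factor below $\sqrt{\gamma(H)/1080}$ is NP-hard, (ii) the same holds for Lipschitz extension into $H$, where $\gamma(H)$ is the best Lipschitz constant of a barycenter map, and (iii) probes of bounded treewidth certify no more than shortest paths do, up to constants. In particular, unless $\mathsf P=\mathsf{NP}$, a minor-closed class of targets admits a constant-factor approximation of the distortion exactly when its treewidth is bounded.

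## 1 Introduction

A quantitative theory of graph expressivity needs a distance that accounts for features and structure and that can be evaluated. Carrasco et al. (2025) propose the *graph homomorphism distortion*: the least worst-case displacement of features over all homomorphisms between two graphs. To make it tractable, they replace graphs by subgraphs of small treewidth. This leaves two questions open. When can *any* efficient algorithm approximate the distortion? And how much of it do probes of bounded treewidth see?

Some slack in the structure is unavoidable, since for a triangle as the target, deciding whether the distortion is finite is 3-colorability. We therefore let edges collapse, and let an approximation stretch them by a bounded factor. The task then becomes that of approximating a given map by a Lipschitz map, a close relative of the classical Lipschitz extension problem.

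**Worst-case objectives: What is known.** For a fixed target, the *exact* problems fall under the constraint satisfaction dichotomy (Bulatov, 2017; Zhuk, 2017), and exact extension is already hard for a 4-cycle (Feder & Hell, 1998). Haney et al. (2019) study the approximation of maximum stretch. They give algorithms and integrality gaps for cycles, and a hardness result for general metrics given as input. Brady et al. (2020) prove hardness of approximation for Lipschitz maps to spheres. These results do not say which targets are easy.

For the *average* stretch, the earthmover relaxation of Chekuri et al. (2004) is optimal under the Unique Games Conjecture (Manokaran et al., 2008). Such reductions violate a small fraction of the constraints, which a worst-case objective does not tolerate. Our problems are instead *promise* constraint satisfaction problems (Barto et al., 2021), for which no general classification is known.

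This paper makes the following **contributions**:

- We determine, up to squaring and a universal constant, the best polynomial-time approximation factor for every target graph, assuming only $\mathsf P\ne\mathsf{NP}$ (Theorem 1).
- We show that Lipschitz extension into a class of graphs is constant-factor approximable exactly when the graphs have uniformly Lipschitz barycenters (Corollary 1 and Proposition 1).
- We reduce bounded-treewidth probes to a shortest-path formula, and classify the minor-closed classes of targets (Theorem 2 and Corollary 3).

## 2 Background

All graphs are finite and undirected. The *target* $H$ is connected and has shortest-path metric $d$ and closed balls $B(w,r)$. For a positive integer $s$, the graph $H^{(s)}$ joins all pairs of vertices at distance at most $s$, loops included.

We write $\mathcal P(H)$ for the probability measures on $V(H)$. The distance $W(\mu,\nu)$ is the least $s$ such that $\mu$ and $\nu$ have a coupling supported on pairs at distance at most $s$.

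Attributes $f_H$ with values in a normed space are *$\kappa$-geometric* if
$$d(w,w')/\kappa\le\|f_H(w)-f_H(w')\|\le d(w,w').$$
Coordinates on a well-shaped mesh of a convex region are an example. Every connected graph has 1-geometric attributes, namely its distance vectors in the supremum norm.

The source graph $G$ and its attributes $f_G$ are arbitrary. Let $p(v)$ be a vertex of $H$ whose attribute is nearest to $f_G(v)$.

**Definition 1** (Distortion at stretch $s$)**.**
$$\operatorname{dis}_s(G,H):=\min_{\varphi\in\operatorname{Hom}(G,H^{(s)})}\ \max_{v\in V(G)}d(p(v),\varphi(v)).$$

Let $\Delta$ be the attribute distortion of Carrasco et al. (2025) from $G$ to $H^{(s)}$, and let $e=\max_v\|f_G(v)-f_H(p(v))\|$. The triangle inequality gives
$$\Delta\le e+\operatorname{dis}_s(G,H)\le(2\kappa+1)\Delta.$$
Since $e$ is easy to compute, we work with $(G,p)$ from now on.

We also treat only one direction. For fixed $H$, the direction $H\to G$ can be computed by enumeration. Adding a disjoint copy of $H$ to $G$ makes it zero without affecting Definition 1, so our hardness results also apply to the symmetrized distortion.

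## 3 The Dichotomy

We treat distortion and extension together. Approximation factors are positive integers throughout.

**Definition 2** (Instances and solutions)**.** An *instance* is a graph $G$ with a center $p(v)\in V(H)$ and a radius $r(v)$ at each vertex. In the *distortion problem*, all radii equal one integer $r\ge0$. In the *extension problem*, each radius is $0$ or $\infty$. A *$C$-solution* is a map $\varphi\colon V(G)\to V(H)$ with
$$d(\varphi(u),\varphi(v))\le C\ \text{ for all edges }uv,\qquad d(p(v),\varphi(v))\le C\,r(v)\ \text{ for all }v.$$
The problem $\mathrm{Gap}(H,C)$ is to distinguish instances with a $1$-solution from instances with no $C$-solution.

In the distortion problem, this means distinguishing $\operatorname{dis}_1(G,H)\le r$ from $\operatorname{dis}_C(G,H)>Cr$.

**Definition 3** (Integrality gap)**.** A *fractional solution* assigns to each vertex a measure $\mu_v\in\mathcal P(H)$ supported in $B(p(v),r(v))$, such that $W(\mu_u,\mu_v)\le1$ on edges. The *integrality gap* $\gamma(H)$ is the least $C$ for which every instance with a fractional solution has a $C$-solution. We write $\gamma_{\rm dis}$ and $\gamma_{\rm ext}$ when the two problems must be told apart.

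Fractional solutions are described by a linear program of size polynomial in $G$ and $H$, whose variables are the measures and one coupling per edge. Our main result says that no efficient algorithm does much better than this program. All proofs are in the appendix.

**Theorem 1** (The linear program is optimal up to squaring)**.** *For both problems and every connected graph $H$:*

1. *If $C\ge\gamma(H)$, the linear program solves $\mathrm{Gap}(H,C)$.*
2. *If $1080\,C^2<\gamma(H)$, then $\mathrm{Gap}(H,C)$ is NP-hard.*

The constant does not depend on the size, degree, or dimension of $H$. This yields a classification of all classes of targets.

**Corollary 1** (Dichotomy)**.** *Let $\mathcal H$ be any class of connected graphs. If $\gamma$ is bounded on $\mathcal H$, the linear program achieves a constant factor, even with $H\in\mathcal H$ as part of the input. Otherwise, for every $C$ there is a fixed $H\in\mathcal H$ for which $\mathrm{Gap}(H,C)$ is NP-hard.*

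### 3.1 The geometry of the integrality gap

A *barycenter map* is a map $\beta\colon\mathcal P(H)\to V(H)$ with $\beta(\delta_w)=w$ for all $w$. Lipschitz barycenter maps are a known tool for constructing Lipschitz extensions (Mendel & Naor, 2013). By Theorem 1 and the next statement, they are also *necessary* for approximating the best extension efficiently.

**Proposition 1.** *The number $\gamma_{\rm ext}(H)$ is the least $C$ for which $H$ has a barycenter map that is $C$-Lipschitz with respect to $W$. Moreover, $\gamma_{\rm dis}(H)\le\gamma_{\rm ext}(H)$.*

For example, take a finite $1$-dense subset of a convex set in any normed space, and join points at distance at most $3$. Then $d(x,y)\le\lceil\|x-y\|\rceil$, and rounding the mean to a nearest vertex is a $5$-Lipschitz barycenter map. These targets are easy in every dimension.

### 3.2 From the absence of hardness to rounding

We prove the second part of Theorem 1 by contraposition. If a reduction fails, its failure provides a way of averaging vertices of $H$. Two such failures suffice to round every fractional solution.

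A scale $D$ is *admissible* if it is a positive integer and, in the extension problem, also $D\ge\operatorname{diam}(H)+2$. For a finite set $A$, let $H^A_D$ be the set of tuples in $V(H)^A$ whose entries have pairwise distance at most $D$. Tuples $x,y$ are *adjacent* if $d(x_a,y_a)\le1$ for all $a$.

**Definition 4** (Operations and combings)**.** A *$(c,D)$-operation* is a map $g\colon H^A_D\to V(H)$ such that

1. $d(g(x),g(y))\le c$ for adjacent $x,y$,
2. $d(g(x),x_a)\le cD$ for all $x$ and $a$, and
3. in the extension problem only, $g(w,\dots,w)=w$ for all $w$.

It is *cyclic of arity $N$* if $A=\mathbb Z_N$ and $g$ is invariant under cyclic shifts. A *$(c,D)$-combing* is a sequence $b_0,\dots,b_M$ of binary $(c,D)$-operations, with $M\ge1$, whose consecutive members are pointwise within distance $c$, and such that $b_0(x,y)=u(x)$ and $b_M(x,y)=u(y)$ for some map $u$.

A combing is thus a Lipschitz choice of paths, which may be arbitrarily slow.

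**Lemma 1** (Combings)**.** *If $\mathrm{Gap}(H,C)$ is not NP-hard, then $H$ has a $(12C,D)$-combing for every admissible $D$.*

A combing turns a tuple into a loop, and shifting the tuple rotates the loop. This lets us encode the following problem.

**Lemma 2** (Rotations)**.** *Fix $N\ge2$, a positive multiple $Q$ of $N$, and $k\ge1$. Given a graph $Z$ and a map $\sigma\colon V(Z)\to V(Z)$, it is NP-hard to distinguish between:*

- **Yes:** *There is $\theta\colon V(Z)\to\mathbb Z_Q$ with $\theta(\sigma z)=\theta(z)+Q/N$ for all $z$, and $\theta(z)-\theta(z')\in\{0,\pm1\}$ on edges.*
- **No:** *For every assignment of $k$ colors to $V(Z)$, there are a vertex $z$ and a color that occurs in the closed neighborhood of each of $z,\sigma z,\dots,\sigma^{N-1}z$.*

For $N=2$, this is a statement about approximate graph coloring in the circle-valued setting of Krokhin et al. (2023). Hardness of coloring 3-colorable graphs with constantly many colors was recently obtained by Fei et al. (2026) and OpenAI (2026). We use neither result, and we claim no priority for this auxiliary lemma. We prove it from the junta theorem of Austin (2016) and Lebesgue's covering theorem.

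**Lemma 3** (Cyclic operations)**.** *If $\mathrm{Gap}(H,C)$ is not NP-hard, then $H$ has a cyclic $(120C^2,D)$-operation of every arity $N\ge2$, for every admissible $D$.*

No coordinate of a cyclic operation of large arity has much influence. On suitably smoothed random inputs, its value is therefore almost deterministic, and this value serves as a barycenter.

**Lemma 4** (Rounding)**.** *Let $c\ge3$. If $H$ has cyclic $(c,D)$-operations of every arity $N\ge2$ for every admissible $D$, then $\gamma(H)\le9c$.*

The long-code reduction in Lemma 1 and the use of symmetric operations for rounding follow the algebraic approach of Barto et al. (2021). An alternative between influential coordinates and symmetric operations also underlies the conditional Boolean dichotomy of Brakensiek et al. (2021).

## 4 Bounded-Treewidth Probes and Their Limits

We now return to the distortion problem and to its approximation by subgraphs. A *probe* of $G$ is a graph $F$ with a homomorphism to $G$, along which the centers are pulled back. Subgraphs are probes, and every probe satisfies $\operatorname{dis}_s(F,H)\le\operatorname{dis}_s(G,H)$.

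**Definition 5** (Path bound)**.** With $u,v$ ranging over pairs of vertices in a common component of $G$, set
$$\lambda(G):=\max_{u,v}\left\lceil\frac{d(p(u),p(v))-d_G(u,v)}2\right\rceil .$$

A fractional solution of radius $r$ satisfies $W(\mu_u,\mu_v)\le d_G(u,v)$, and so forces $\lambda(G)\le r$. In particular $\lambda(G)\le\operatorname{dis}_1(G,H)$, and a single shortest path certifies this bound.

A graph has *(Nagata) dimension at most $n$ with constant $c$* if, for every $s>0$, its vertices are covered by $n+1$ families of sets of diameter at most $cs$, where distinct sets in the same family are more than $s$ apart.

**Theorem 2** (When paths suffice)**.** *There are integers $K=K(n,c)$ with the following property. Suppose that $G$ or $H$ has dimension at most $n$ with constant $c$.*

1. *If $n=1$, then $\operatorname{dis}_K(G,H)\le K\lambda(G)$.*
2. *In general, $\operatorname{dis}_{K\gamma}(G,H)\le K\gamma\,\lambda(G)$, where $\gamma=\gamma_{\rm dis}(H)$.*

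The proof adapts the nerve construction of Lang & Schlichenmaier (2005). Graphs of bounded treewidth have dimension at most one, which gives the following.

**Corollary 2.** *For every $k$ there is $K$ such that, for all $G$ and $H$, every probe $F$ of $G$ of treewidth at most $k$ satisfies $\operatorname{dis}_K(F,H)\le K\lambda(G)$.*

Such probes can miss almost all of the distortion. Let $G_s$ be the grid on $\{0,\dots,s^2\}^2$. Let $H_s$ be the "street map" induced by the points with at least one coordinate divisible by $s$. Let $p$ send each point to an $\ell_1$-nearest vertex of $H_s$.

**Proposition 2** (Planar targets)**.** *The coordinates are $2$-geometric attributes of $H_s$ in the $\ell_1$-plane. We have $\lambda(G_s)\le s$, but $\operatorname{dis}_C(G_s,H_s)\ge s^2/2-s$ whenever $s\ge10C$. Consequently, $\gamma_{\rm dis}(H_s)=\Omega(s)$.*

In bounded dimension, no efficient method succeeds where paths fail.

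**Corollary 3** (Paths or hardness)**.** *Let $\mathcal H$ be a class of connected graphs of bounded dimension with a common constant. Then one of the following holds:*

1. *For some $C$, we have $\operatorname{dis}_C(G,H)/C\le\lambda(G)\le\operatorname{dis}_1(G,H)$ for all $G$ and all $H\in\mathcal H$.*
2. *For every $C$, the problem $\mathrm{Gap}(H,C)$ is NP-hard for some $H\in\mathcal H$.*

*For the connected members of any minor-closed class, the first statement holds if the treewidth is bounded, and the second holds otherwise.*

## 5 Discussion

For geometric targets, the approximability of the homomorphism distortion is a geometric property. Either fractional solutions can be averaged into actual maps and one linear program suffices, or every constant factor is NP-hard. Low dimension alone does not help. Planar street maps with their true coordinates are hard, while nets of convex sets are easy in every dimension.

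**Limitations and future work.** Theorem 1 leaves open the factors between order $\sqrt{\gamma(H)}$ and $\gamma(H)$. The square arises because we compose two reductions, and we do not know whether it is needed. The linear program estimates the value, but we do not claim that the rounding in Lemma 4 is efficient. Finally, we assume geometric attributes on the target. Attributes that identify distant vertices, as isomorphism-invariant encodings often do, are outside our classification.

## A Extended Background

We use the following results.

**Label Cover** (Arora et al., 1998; Raz, 1998)**.** An instance is a bipartite multigraph with sides $U_1,U_0$, a label set $A_w$ at each vertex, and a surjection $\pi_e\colon A_u\to A_v$ for each edge $e=(u,v)$ with $u\in U_1$ and $v\in U_0$. A labeling $\ell$ satisfies $e$ if $\pi_e(\ell(u))=\ell(v)$. For every $\eta>0$, it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than an $\eta$-fraction of the edges. The sizes of the label sets depend only on $\eta$.

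**Sensitivity** (Simon, 1983)**.** If at every input of a Boolean function at most $s$ single-bit flips change its value, then the function depends on at most $s4^s$ variables.

**Lebesgue's covering theorem** (see Hurewicz & Wallman, 1941)**.** Suppose that finitely many sets, all open or all closed, cover $[0,1]^L$, and that each point lies in at most $L$ of them. Then one of the sets meets two opposite facets.

**Dimension** (Liu, 2023, Theorems 1.3 and 1.7; Distel, 2023)**.** Graphs of treewidth at most $k$ have dimension at most $1$, with a constant depending only on $k$. Graphs excluding a fixed minor have dimension at most $2$, with a constant depending only on that minor.

**Juntas** (Austin, 2016, Theorem 1.1)**.** Equip $[0,1]^A$ with the supremum metric and Lebesgue measure, and let $E_J$ integrate out the coordinates outside $J$. For every $\Lambda$-Lipschitz real function $F$ and every $\varepsilon>0$, there is $J\subseteq A$ with $\|F-E_JF\|_1<\varepsilon$, where $|J|$ is bounded in terms of $\Lambda$ and $\varepsilon$ only.

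For $F\colon[0,1]^A\to\mathbb R^k$, put $I_a(F)=\|F-E_{A\setminus\{a\}}F\|_2$ and $\operatorname{Var}F=\|F-E_\emptyset F\|_2^2$. The *influence* $I_a(F)$ is the $L^2$-distance from $F$ to the functions that ignore coordinate $a$.

**Lemma 5.** *Suppose that each of the $k$ components of $F$ is $\Lambda$-Lipschitz.*

1. *We have $\sum_aI_a(F)^2\le k\Lambda^2$.*
2. *For every $\varepsilon>0$, there is $J$ with $\|F-E_JF\|_2\le\varepsilon$ and $|J|\le m(k,\Lambda,\varepsilon)$.*
3. *If $\operatorname{Var}F\ge v>0$, then some coordinate has $I_a(F)>\delta(k,\Lambda,v)>0$.*

*The numbers $m$ and $\delta$ do not depend on $A$.*

*Proof.* The gradient of each component has $\ell_1$-norm at most $\Lambda$ almost everywhere. The Poincaré inequality on $[0,1]$ gives $I_a(F)\le\|\partial_aF\|_2$, which proves Item 1.

For Item 2, apply Austin's theorem to each component and take the union of the sets. The errors are pointwise at most $\Lambda$, so small $L^1$-error implies small $L^2$-error.

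For Item 3, use Item 2 with $\varepsilon^2=v/2$. The Efron–Stein inequality gives
$$v/2\le\operatorname{Var}(E_JF)\le\sum_{a\in J}I_a(E_JF)^2\le\sum_{a\in J}I_a(F)^2.\qquad\square$$

## B Proofs of the Dichotomy

### B.1 Smoothing

We need a noise that reaches every vertex of a ball but leaves Lipschitz maps concentrated, however many coordinates they have. Rapidly decaying tails have this effect (compare Bobkov & Houdré, 2000). We verify it through the tensorization of maximal correlation (Witsenhausen, 1975). Ties between most likely values are broken arbitrarily.

**Lemma 6** (Peaked noise)**.** *For $x\in V(H)$ and integers $\rho\ge0$, there are measures $h_{x,\rho}\in\mathcal P(H)$ with support $B(x,\rho)$, only finitely many of them distinct, such that:*

1. *$h_{x,\rho}(x)\ge0.9$.*
2. *If $d(x,x')\le1$ and $|\rho-\rho'|\le2$, then $W(h_{x,\rho},h_{x',\rho'})\le3$.*
3. *Let $Y$ be a tuple with independent coordinates, each having one of these laws. Let $g$ map the support of $Y$ to $V(H)$, sending adjacent tuples to vertices at distance at most $c$. Then $g(Y)$ is within $c$ of its most likely value with probability at least $0.9$.*

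*Proof.* Give the pair $(x,x)$ weight $1$. For each edge $yy'$ with $d(x,y)=j\le\rho$ and $d(x,y')=j-1$, give both $(y,y')$ and $(y',y)$ weight $\varepsilon^j$. Normalize to a symmetric distribution $q$ on pairs, and let $h=h_{x,\rho}$ be its marginal.

As $\varepsilon\to0$, we have $h(x)\to1$ and $h(y)=\Theta(\varepsilon^{d(x,y)})$ on $B(x,\rho)$. The construction stabilizes for $\rho\ge\operatorname{diam}H$, so one small $\varepsilon$ can serve all cases. This proves Item 1.

For Item 2, write $h'=h_{x',\rho'}$. By Hall's theorem, it suffices to show $h(S)+h'(T)\le1$ for nonempty sets $S\subseteq B(x,\rho)$ and $T\subseteq B(x',\rho')$ with $d(S,T)\ge4$. If $x\notin S$ and $x'\notin T$, both terms are $O(\varepsilon)$.

Otherwise, by symmetry, assume $x'\in T$. Then $j=d(x,S)$ satisfies $3\le j\le\rho$. Take $y$ on a shortest path from $x$ to $S$ with $d(x,y)=j-3$. Then $y\notin T$ and $d(x',y)\le j-2\le\rho'$. For small $\varepsilon$, it follows that $1-h'(T)\ge h'(y)\ge h(S)$.

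For Item 3, consider the matrix with entries $q(y,y')/\sqrt{h(y)h(y')}$. Its $(x,x)$ entry tends to $1$, and all other entries are $O(\sqrt\varepsilon)$. Its top singular value is $1$, with vector $\sqrt h$. For small $\varepsilon$, its other singular values are at most $\vartheta:=(10|H|)^{-1/2}$. Tensor products of such matrices obey the same bound.

Now let $S,T$ be sets of tuples such that no member of $S$ is adjacent to a member of $T$. The product of the distributions $q$ gives $S\times T$ probability zero. Hence
$$0\ge\Pr(S)\Pr(T)-\vartheta\sqrt{\Pr(S)\Pr(T)},\qquad\text{so}\qquad \Pr(S)\Pr(T)\le\vartheta^2.$$
Let $z$ be the most likely value, and take $S=\{g=z\}$ and $T=\{d(g,z)>c\}$. Since $\Pr(S)\ge1/|H|$, we obtain $\Pr(T)\le0.1$. $\square$

**Lemma 7** (Comparison)**.** *Let $g$ be a $(c,D)$-operation. Let $Y,Y'$ be random tuples of diameter at most $D-2$ that can be coupled so that $d(Y_a,Y'_a)\le3$ for all $a$. Suppose that each of $d(g(Y),z)\le c$ and $d(g(Y'),z')\le c$ holds with probability at least $0.9$. Then $d(z,z')\le5c$.*

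*Proof.* Take an outcome of the coupling in which both events hold. Join $Y$ to $Y'$ by three steps between adjacent tuples. Each intermediate tuple is adjacent to $Y$ or to $Y'$, so it has diameter at most $D$. Thus $d(g(Y),g(Y'))\le3c$. $\square$

### B.2 Proof of Lemma 1

Suppose that there is no $(12C,D)$-combing. We show that $\mathrm{Gap}(H,C)$ is NP-hard.

Let $\mathcal B$ be the finite graph whose vertices are the binary $(12C,D)$-operations, two of them being joined if they are pointwise within distance $12C$.

**A Boolean function.** Let $g$ be a $(2C,5D)$-operation with coordinate set $A$. Fix $S\subseteq A$ and $0\le\rho\le D$. For a pair $(x,y)$ with $d(x,y)\le D$, put $\rho^*=\min(\rho,d(x,y))$. Draw independently $Y_a\sim h_{x,\rho^*}$ for $a\in S$ and $Y_a\sim h_{y,\rho^*}$ for $a\notin S$. The tuple $Y$ has diameter at most $3D\le5D-2$. Let $g_{S,\rho}(x,y)$ be the most likely value of $g(Y)$.

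Passing to an adjacent pair, or from $\rho$ to $\rho+1$, changes $\rho^*$ by at most $2$. By Lemmas 6 and 7, either change moves $g_{S,\rho}(x,y)$ by at most $10C$. The value is within $10CD+2D\le12CD$ of both $x$ and $y$. For $x=y$, it equals $g(x,\dots,x)$.

Hence $g_{S,0},\dots,g_{S,D}$ are vertices of $\mathcal B$ and lie in one component. Define $\chi_g(S)=0$ if this is the component of $g_{\emptyset,0}$, and $\chi_g(S)=1$ otherwise.

With $u(w)=g(w,\dots,w)$, we have $g_{A,0}(x,y)=u(x)$ and $g_{\emptyset,0}(x,y)=u(y)$. A walk between them would be a combing. Therefore $\chi_g(A)=1$, and $\chi_g$ is not constant.

**Bounded sensitivity.** Let $p_0$ be the least positive value taken by any $h_{x,\rho}$. Fix $S$. If flipping $a$ changes $\chi_g(S)$, then $g_{S,D}$ and $g_{S\triangle\{a\},D}$ differ by more than $12C$ at some pair $(x,y)$, necessarily with $x\ne y$. Fix such a pair, and let $A'$ be the set of coordinates for which it is a witness.

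Let $P$ be the law of $Y$ for $S$, and let $P_a$ be its law for $S\triangle\{a\}$. In both cases $\rho^*=d(x,y)$. Let $T$ be the event $d(g(Y),g_{S,D}(x,y))>2C$. Lemma 6 gives $P(T)\le0.1$, and $P_a(T)\ge0.9$ for $a\in A'$.

Let $T_a$ be the event $Y_a=y$ if $a\in S$, and the event $Y_a=x$ if $a\notin S$. Then $P(T_a)\ge p_0$ and $P_a(T_a)\ge0.9$. Conditioned on $T_a$, the laws $P$ and $P_a$ coincide. Hence $P(T\mid T_a)\ge0.8$, and
$$\operatorname{Cov}_P(1_T,1_{T_a})\ge0.7\,P(T_a).$$
The events $T_a$ are independent under $P$, so Bessel's inequality gives
$$1\ge\sum_{a\in A'}\frac{\operatorname{Cov}_P(1_T,1_{T_a})^2}{\operatorname{Var}_P(1_{T_a})}\ge0.49\,p_0\,|A'|.$$
Summing over pairs, the sensitivity of $\chi_g$ is at most $s=\lceil3|H|^2/p_0\rceil$. By Simon's theorem, the set $J(g)$ of variables on which $\chi_g$ depends satisfies $1\le|J(g)|\le s4^s$.

**The reduction.** Take a Label Cover instance with $\eta<(s4^s)^{-2}$. Create a vertex $(w,x)$ for every Label Cover vertex $w$ and every $x\in H^{A_w}_{5D}$. Join $(w,x)$ to $(w,x')$ when $x$ and $x'$ are adjacent. For every edge $e=(u,v)$, identify $(v,y)$ with $(u,y\circ\pi_e)$, and discard loops.

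Since the maps $\pi_e$ are surjective, identified tuples have the same set of entries. Choose one of these entries as the center. In the distortion problem, use the radius $5D$. In the extension problem, use radius $0$ on constant tuples and $\infty$ elsewhere.

A labeling $\ell$ satisfying all edges gives the $1$-solution $(w,x)\mapsto x_{\ell(w)}$.

Conversely, a $C$-solution restricts to $(2C,5D)$-operations $g_w$ with $g_v(y)=g_u(y\circ\pi_e)$. At $\rho=0$ there is no noise, so this identity gives $\chi_{g_v}(S)=\chi_{g_u}(\pi_e^{-1}S)$. It follows that $J(g_v)\subseteq\pi_e(J(g_u))$. Labels chosen uniformly from the sets $J(g_w)$ then satisfy each edge with probability at least $(s4^s)^{-2}>\eta$. Thus the negative instances of Label Cover have no $C$-solution. $\square$

### B.3 Proof of Lemma 2

Write $\mathbb T=\mathbb R/\mathbb Z$. We regard functions on $\mathbb T^A$ also as functions on $[0,1]^A$.

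**Parameters.** Using the functions of Lemma 5, choose the following in order.

- Set $\delta=\delta(k,Q,1/(16N))$ and $L=\lceil kQ^2/\delta^2\rceil$.
- Set $\zeta=\delta/(2^{L+2}\sqrt k\,Q)$. Fix a finite $\zeta$-net in each facet of $[0,1]^L$, and let $n$ be the sum of their sizes.
- Set $\varepsilon=\delta/(4\sqrt n)$ and $R=n\cdot m(k,2^LQ,\varepsilon)$.
- Let $q\ge2Q$ be a multiple of $N$ with $\sqrt k\,Q/q\le\varepsilon$.

Take a Label Cover instance with $\eta<1/(LR^2)$. None of the parameters depends on its label sets.

**The reduction.** For each $L$-tuple $\mathbf w$ of Label Cover vertices, put $A_{\mathbf w}=\prod_jA_{w_j}$ and take the grid $(\frac1q\mathbb Z/\mathbb Z)^{A_{\mathbf w}}$.

Suppose that $\mathbf w'$ arises from $\mathbf w$ by replacing one entry $u$ by $v$, where $e=(u,v)$ is an edge. Then $\pi_e$ induces a map $\pi\colon A_{\mathbf w}\to A_{\mathbf w'}$. Identify each point $y$ of the grid of $\mathbf w'$ with the point $y\circ\pi$ of the grid of $\mathbf w$. The resulting classes form $V(Z)$.

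Let $\varrho$ be the shortest-path distance on $V(Z)$ generated by steps of length $1/q$ between points of a common grid at supremum distance $1/q$. Join two vertices of $Z$ if $\varrho\le1/Q$. Let $\sigma$ add $1/N$ to all coordinates. This construction takes polynomial time.

**Completeness.** Given a labeling $\ell$ satisfying all edges, evaluate each grid point of $\mathbf w$ at the coordinate $(\ell(w_1),\dots,\ell(w_L))$. This is a well-defined map $V(Z)\to\mathbb T$, and it is $1$-Lipschitz for $\varrho$. Multiplying by $Q$ and rounding down gives $\theta$.

**Soundness.** Suppose that some coloring violates the No condition. We construct a labeling that satisfies more than an $\eta$-fraction of the edges.

For each color $c$, define
$$F^c(z)=\max\bigl(0,\ 1-Q\,\varrho(z,\text{vertices of color }c)\bigr).$$
Restrict $F^c$ to the grid of $\mathbf w$, and extend it to a $Q$-Lipschitz function on the torus. Together these functions form $F_{\mathbf w}\colon\mathbb T^{A_{\mathbf w}}\to\mathbb R^k$. Rounding to the grid shows that, for every composite $\pi\colon A_{\mathbf w}\to A_{\mathbf w'}$ of the maps above,
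$$\|F_{\mathbf w'}(y)-F_{\mathbf w}(y\circ\pi)\|\le\sqrt k\,Q/q\le\varepsilon.\tag{1}$$

If $z$ has color $c$, then $F^c(z)=1$, while $F^c(\sigma^iz)=0$ for some $i<N$. Rounding to the grid again, for every point $y$ of the torus there is $i<N$ with
$$\|F_{\mathbf w}(y)-F_{\mathbf w}(y+i/N)\|\ge1-Q/q\ge1/2.\tag{2}$$

*Step 1: A cube of functions.* Fix edges $e_j=(u_j,v_j)$ for $j=1,\dots,L$. A corner $\omega\in\{0,1\}^L$ selects the tuple whose $j$-th entry is $u_j$ if $\omega_j=1$, and $v_j$ otherwise. Write $A_\omega$ and $F_\omega$ for its label set and function. For $\omega\le\omega'$, write $\pi_{\omega'\omega}\colon A_{\omega'}\to A_\omega$ for the induced projection.

For $t\in[0,1]^L$, put
$$\tau_\omega(t)=\min\Bigl(1,\ 2\min_j\bigl(1-|t_j-\omega_j|\bigr)\Bigr).$$
This function is $2$-Lipschitz. It equals $1$ if $\omega$ is a corner nearest to $t$, and it vanishes on the facets that do not contain $\omega$.

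For seeds $\xi=(\xi_\omega)_\omega$ with $\xi_\omega\in[0,1]^{A_\omega}$, define a function of $x\in\mathbb T^{A_{\mathbf 0}}$ by
$$B_t(x)=F_{\mathbf 1}\Bigl(x\circ\pi_{\mathbf{10}}+\sum_\omega\tau_\omega(t)\,\xi_\omega\circ\pi_{\mathbf 1\omega}\Bigr).$$
For all $t$ and $\xi$, the components of $B_t$ are $Q$-Lipschitz. By (2),
$$\frac14\le\sum_{i<N}\mathbb E_x\|B_t(x)-B_t(x+i/N)\|^2\le4N\operatorname{Var}B_t.$$
By Lemma 5, the open sets $O_a=\{t:I_a(B_t)>\delta\}$, for $a\in A_{\mathbf 0}$, cover the cube, and each point lies in at most $L$ of them. By Lebesgue's theorem, **for every $\xi$, some $O_a$ meets two opposite facets.**

*Step 2: Lists for the facets.* Consider the facet $t_j=i$, where $i\in\{0,1\}$. Let $\omega^*$ be its largest corner. Put $w=u_j$ if $i=1$, and $w=v_j$ if $i=0$. For $t$ in this facet, define
$$\Psi_t(\xi)=F_{\omega^*}\Bigl(\sum_{\omega:\,\omega_j=i}\tau_\omega(t)\,\xi_\omega\circ\pi_{\omega^*\omega}\Bigr).$$
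Its components are $2^LQ$-Lipschitz in the seeds. It is determined by $t$, $j$, the vertex $w$, and the other edges $e_{-j}$. In particular, it involves neither $\pi_{e_j}$ nor the other endpoint of $e_j$.

For each net point $t$ of the facet, use Lemma 5 to choose a set $J_t$ of seed coordinates with $\|\Psi_t-E_{J_t}\Psi_t\|_2\le\varepsilon$. Make this choice depend only on $\Psi_t$. A seed coordinate is a pair $(\omega,\alpha)$ with $\alpha\in A_\omega$. Collect the labels $\alpha_j$ of all chosen coordinates in a list $\mathcal L_j(w,e_{-j})\subseteq A_w$. The list has at most $R$ elements.

Call $a\in A_{\mathbf 0}$ *listed* for the facet $t_j=0$ if $a_j\in\mathcal L_j(v_j,e_{-j})$. Call it listed for the facet $t_j=1$ if $a_j\in\pi_{e_j}(\mathcal L_j(u_j,e_{-j}))$.

*Step 3: Only listed coordinates are influential on a facet.* Let $t$ be a net point of a facet, and choose a corner $\omega$ with $\tau_\omega(t)=1$. This corner belongs to the facet. Obtain $\xi^x$ from $\xi$ by replacing $\xi_\omega$ with $\xi_\omega+x\circ\pi_{\omega\mathbf 0}$ modulo $1$.

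If $\xi$ is uniform, then so is $\xi^x$, for every $x$. By (1), $\|B_t(x)-\Psi_t(\xi^x)\|\le\varepsilon$. Therefore
$$\mathbb E_\xi\,\mathbb E_x\,\|B_t(x)-(E_{J_t}\Psi_t)(\xi^x)\|^2\le4\varepsilon^2.$$
For fixed $\xi$, the function $x\mapsto(E_{J_t}\Psi_t)(\xi^x)$ depends only on listed coordinates.

Sum over the $n$ net points. Since $4n\varepsilon^2=\delta^2/4$, there is one $\xi$ for which every unlisted coordinate has $I_a(B_t)\le\delta/2$, at every net point of every facet. Moving $t$ by at most $\zeta$ changes $B_t$ pointwise by at most $2^{L+1}\sqrt k\,Q\zeta=\delta/2$. For this $\xi$, a set $O_a$ can thus meet a facet only if $a$ is listed for it.

*Step 4: Decoding.* By Steps 1 and 3, for every choice of $e_1,\dots,e_L$ there is $j$ with
$$\pi_{e_j}\bigl(\mathcal L_j(u_j,e_{-j})\bigr)\cap\mathcal L_j(v_j,e_{-j})\ne\emptyset.$$
By averaging, we can fix $j$ and $e_{-j}$ so that this holds for at least a $1/L$-fraction of the edges $e_j$. Label each vertex $w$ uniformly from $\mathcal L_j(w,e_{-j})$, and arbitrarily if that list is empty. The expected fraction of satisfied edges is at least $1/(LR^2)>\eta$. $\square$

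### B.4 Proof of Lemma 3

By Lemma 1, there is a $(12C,D)$-combing $b_0,\dots,b_M$. Put $Q=NM$. For $x\in H_D^{\mathbb Z_N}$, define a loop $\Theta_x\colon\mathbb Z_Q\to V(H)$ by
$$\Theta_x(iM+j)=b_j(x_i,x_{i+1}),\qquad0\le j\le M.$$
This is consistent, because $b_M(x_i,x_{i+1})=u(x_{i+1})=b_0(x_{i+1},x_{i+2})$. Let $x^+$ be the shift of $x$, given by $x^+_i=x_{i+1}$. Then:

- $\Theta_{x^+}(\theta)=\Theta_x(\theta+M)$.
- $d(\Theta_x(\theta),\Theta_{x'}(\theta'))\le24C$ if $x,x'$ are adjacent and $\theta-\theta'\in\{0,\pm1\}$.
- $\Theta_x(\theta)$ is within $24CD$ of every entry of $x$.

Take an instance $(Z,\sigma)$ of Lemma 2 with $k=|H|^{|H|^N}$. Create vertices $(z,x)$, identify $(\sigma z,x)$ with $(z,x^+)$, and choose an entry of $x$ as the center. Whenever $z,z'$ are equal or adjacent and $x,x'$ are adjacent, join $(z,x)$ to $(z',x')$ by a new path of length $24C$. Its inner vertices take the center of one of its ends.

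In the distortion problem, use the radius $48CD$. In the extension problem, use radius $0$ at the vertices $(z,x)$ with $x$ constant, and $\infty$ elsewhere.

In the Yes case, map $(z,x)$ to $\Theta_x(\theta(z))$. Map the new paths along shortest paths, pausing where needed. By the three properties above, this is a $1$-solution. In the extension problem, we also use that $\Theta_{(w,\dots,w)}$ is constantly $w$.

Since $\mathrm{Gap}(H,C)$ is not NP-hard, some No instance must yield an instance with a $C$-solution $\varphi$. Put $g_z(x)=\varphi(z,x)$. Then:

- $g_z$ sends adjacent tuples to vertices at distance at most $24C^2$.
- $g_z(x)$ is within $49C^2D$ of every entry of $x$.
- $g_z$ and $g_{z'}$ are pointwise within $24C^2$ for adjacent $z,z'$.
- $g_{\sigma z}(x)=g_z(x^+)$.

Color $z$ by the function $g_z$. The No condition gives a vertex $z$ for which all $g_{\sigma^iz}$ are pointwise within $24C^2$ of a single function. Hence any cyclic shift of $x$ moves $g_z(x)$ by at most $48C^2$.

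Choose a representative $\hat x$ of each shift orbit, and set $g(x)=g_z(\hat x)$. This map is cyclic, and it sends adjacent tuples to vertices at distance at most $(48+24+48)C^2=120C^2$. It inherits the other conditions of Definition 4 from $g_z$. $\square$

### B.5 Proof of Lemma 4

Let $(\mu_v)$ be a fractional solution. In the distortion problem with $r=0$, the map $p$ is already a $1$-solution. For $r\ge1$, put $D=8r$. In the extension problem, put $D=\operatorname{diam}(H)+2$.

**Making the supports connected.** Let $\rho_v$ be the diameter of the support of $\mu_v$, and define
$$\nu_v=\sum_x\mu_v(x)\,h_{x,\rho_v}.$$
On an edge $uv$ we have $|\rho_u-\rho_v|\le2$, so Lemma 6 gives $W(\nu_u,\nu_v)\le3$.

The support of $\nu_v$ is a union of balls with a common point, so it induces a connected subgraph. In the distortion problem, it lies in $B(p(v),3r)$. In both problems, its diameter is at most $D-2$.

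Take a walk within this support that visits all of its vertices. Assign consecutive intervals of positive length to the successive vertices of the walk, with total length $\nu_v(w)$ for each vertex $w$. This defines a map $\psi_v\colon[0,1]\to V(H)$ with law $\nu_v$. Since $G$ is finite, there is $\ell>0$ such that $|s-s'|<\ell$ implies $d(\psi_v(s),\psi_v(s'))\le1$, for all $v$.

**Concentration.** Let $g$ be a cyclic $(c,D)$-operation of arity $N$. Let $\varphi(v)$ be the most likely value of $g$ under $\nu_v^{\otimes N}$. For $s\in[0,1]^N$, let $F_v(s)$ be the supremum distance from $s$ to the set
$$\{s':g(\psi_v(s'_1),\dots,\psi_v(s'_N))=\varphi(v)\}.$$
The function $F_v$ is $1$-Lipschitz and invariant under cyclic shifts. Its influences are therefore all equal, and they are at most $N^{-1/2}$ by Item 1 of Lemma 5. By Item 3, $\operatorname{Var}F_v\to0$ as $N\to\infty$, uniformly in $g$ and $v$.

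Moreover, $F_v$ vanishes with probability at least $1/|H|$, so $(\mathbb EF_v)^2\le|H|\operatorname{Var}F_v$. For large $N$, Markov's inequality gives $F_v<\ell$ with probability at least $0.9$. On this event, the sampled tuple is adjacent to a tuple with value $\varphi(v)$. Its own value is therefore within $c$ of $\varphi(v)$.

**The solution.** Lemma 7 now gives $d(\varphi(u),\varphi(v))\le5c$ on edges. In the distortion problem,
$$d(\varphi(v),p(v))\le8cr+3r\le9cr.$$
In the extension problem, a vertex of radius $0$ has $\nu_v=\delta_{p(v)}$, and hence $\varphi(v)=p(v)$. Thus $\varphi$ is a $9c$-solution. $\square$

### B.6 Proofs of Theorem 1, Corollary 1, and Proposition 1

*Proof of Theorem 1 and Corollary 1.* A $1$-solution gives a fractional solution consisting of Dirac measures. An instance with a fractional solution has a $\gamma(H)$-solution. This proves Item 1.

If $\mathrm{Gap}(H,C)$ is not NP-hard, Lemmas 3 and 4 give $\gamma(H)\le9\cdot120C^2=1080C^2$. This proves Item 2, and Corollary 1 follows. $\square$

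*Proof of Proposition 1.* Let $\beta$ be a $C$-Lipschitz barycenter map. Since $W(\mu_v,\delta_{p(v)})\le r(v)$, the map $v\mapsto\beta(\mu_v)$ is a $C$-solution in either problem.

Conversely, let $C=\gamma_{\rm ext}(H)$. Consider the infinite graph on $\mathcal P(H)$ whose edges are the pairs with $W=1$. Give each $\delta_w$ the center $w$ and radius $0$, and give all other measures radius $\infty$. Every finite subgraph has the fractional solution $\mu\mapsto\mu$, and hence a $C$-solution. By compactness of $V(H)^{\mathcal P(H)}$, the whole graph has a $C$-solution $\beta$.

Two measures at distance $s$ are joined by $s$ steps of length at most $1$, obtained by moving coupled mass along shortest paths. Thus $\beta$ is $C$-Lipschitz. $\square$

## C Proofs of the Results on Probes

### C.1 Proof of Theorem 2

Put $r=\lambda(G)$, so that
$$d(p(u),p(v))\le d_G(u,v)+2r\quad\text{for all }u,v.\tag{3}$$
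If $r=0$, the map $p$ has stretch at most $1$, and we are done. Assume $r\ge1$. Implicit constants depend only on $n$ and $c$.

**The nerve.** We can cover $V(G)$ by $n+1$ families of nonempty sets $U$ such that each $p(U)$ has diameter $O(r)$, and distinct sets in one family are more than $2r$ apart in $G$. If $G$ has dimension at most $n$, use its cover at scale $2r$. If $H$ does, use the preimages of its cover at scale $4r$. In both cases, (3) gives the required properties.

Let $\Sigma$ be the simplicial complex generated by the sets $\sigma_v=\{U:d_G(v,U)\le r\}$. Each $\sigma_v$ contains at most one set from each family, so $\dim\Sigma\le n$. Define $\Phi(v)\in\Sigma$ by normalizing the weights $\max(0,1-d_G(v,U)/r)$, whose sum is at least $1$. For an edge $uv$, both $\Phi(u)$ and $\Phi(v)$ lie in the simplex $\sigma_u$, at Euclidean distance $O(1/r)$.

Choose $w_U\in p(U)$. By (3), $d(w_U,p(v))=O(r)$ for all $U\in\sigma_v$. Let $\hat H$ be $H$ with its edges realized as unit intervals. Map the $1$-skeleton of $\Sigma$ to $\hat H$ by sending $U$ to $w_U$ and each edge to a constant-speed shortest path. This map is $O(r)$-Lipschitz on each edge.

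If $n=1$, compose it with $\Phi$ and round to a nearest vertex. The result has stretch $O(1)$ and distortion $O(r)$. This proves Item 1.

**Higher simplices.** We use $W$ also for measures on other compact metric spaces. For $j\ge2$, there is a Lipschitz map $R_j$ from the $j$-simplex to the probability measures on its boundary, with $R_j(y)=\delta_y$ on the boundary.

To construct it, identify the simplex with the unit ball of $\mathbb R^j$ by a bi-Lipschitz map. Let $X$ be a random skew-symmetric matrix of operator norm at most $\pi$, such that $\exp X$ is Haar distributed in $SO(j)$. For a unit vector $y$ and $0\le s\le1$, let $R_j(sy)$ be the law of
$$\exp\bigl(\min(1,2-2s)\,X\bigr)\,y.$$
For $s\le1/2$, this is the uniform measure on the sphere. For $s\ge1/2$, coupling by a common $X$ shows that $R_j$ is Lipschitz.

Regard our map on the $1$-skeleton as a map $M$ into the Dirac measures on $\hat H$. Extend it over the $j$-simplices, for $j=2,\dots,n$, by
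$$M(y)=\int M\,dR_j(y).$$
For $j\ge2$, the path metric on the boundary of a $j$-simplex is comparable to the Euclidean metric. Mixing couplings preserves bounds on $W$. By induction, $M$ is therefore $O(r)$-Lipschitz on every simplex.

Let $\mu_v$ be $M(\Phi(v))$, rounded to the vertices of $H$. For some integer $K_0=O(1)$, the measure $\mu_v$ is supported in $B(p(v),K_0r)$, and $W(\mu_u,\mu_v)\le K_0$ on edges.

Subdivide every edge of $G$ into $K_0$ edges. Give the new vertices the center of one endpoint, and interpolate the measures along shortest paths. This is a fractional solution of radius $2K_0r$. A $\gamma$-solution of the subdivided instance restricts to a map on $G$ with stretch at most $K_0\gamma$ and distortion at most $2K_0\gamma r$. This proves Item 2. $\square$

*Proof of Corollary 2.* Homomorphisms do not increase distances, so $\lambda(F)\le\lambda(G)$. Apply Item 1 of Theorem 2 to $F$. $\square$

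### C.2 Proofs of Proposition 2 and Corollary 3

*Proof of Proposition 2.* Two vertices of $H_s$ are joined by a monotone path unless they lie on distinct parallel streets with no cross street between them. In that case their $\ell_1$-distance is at least $s$, and the detour is at most $s$. Hence
$$\|x-y\|_1\le d(x,y)\le\min\bigl(2\|x-y\|_1,\ \|x-y\|_1+s\bigr).$$
Since $\|v-p(v)\|_1\le s/2$, this also gives $\lambda(G_s)\le s$.

Let $s\ge10C$. Partition $V(H_s)$ into *stars* according to a nearest point of $s\mathbb Z^2$. Each star has diameter at most $s$. Suppose that a set of diameter at most $2C$ meets two stars. Then it lies within $4C+1\le s/2$ of the midpoint of a street segment between consecutive crossings. It is thus contained in that segment and meets no third star.

Now let $\varphi\colon G_s\to H_s^{(C)}$ be a homomorphism with distortion $t$. For each star, take the union of the closed unit squares centered at the vertices that $\varphi$ maps into it. These sets cover $[0,s^2]^2$. Squares with a common point have centers within distance $2$ in $G_s$, so each point lies in at most two of the sets.

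By Lebesgue's theorem, two vertices $u,v$ on opposite sides of the grid are mapped into one star. Therefore
$$s^2\le\|u-v\|_1\le\tfrac s2+t+s+t+\tfrac s2,$$
and $t\ge s^2/2-s$.

Finally, $H_s$ is planar, so Item 2 of Theorem 2 applies with an absolute constant $K$. Write $\gamma=\gamma_{\rm dis}(H_s)$. Either $K\gamma>s/10$, or $K\gamma s\ge s^2/2-s$. In both cases $\gamma=\Omega(s)$. $\square$

*Proof of Corollary 3.* If $\gamma_{\rm dis}$ is bounded on $\mathcal H$, Item 2 of Theorem 2 gives the first statement. Otherwise, Theorem 1 gives the second.

For a class of bounded treewidth, the first statement follows from Item 1 of Theorem 2. A minor-closed class of unbounded treewidth contains every planar graph (Robertson & Seymour, 1986), and hence every $H_s$. Proposition 2 and Theorem 1 then give the second statement. $\square$
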